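\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem_no}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\C}{\mathcal{C}}
\newcommand*{\E}{\mathcal{E}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\U}{\mathcal{U}}
\newcommand*{\A}{\mathbf{A}}
\newcommand*{\uf}{\mathfrak{u}}
\newcommand*{\Hom}{\operatorname{Hom}}
\newcommand*{\Ext}{\operatorname{Ext}}
\newcommand*{\Sub}{\operatorname{Sub}}
\newcommand*{\Eq}{\operatorname{Eq}}
\newcommand*{\cf}{\operatorname{cf}}
\newcommand*{\id}{\operatorname{id}}
\newcommand*{\Set}{\mathsf{Set}}
\newcommand*{\Top}{\mathsf{Top}}
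\newcommand*{\Cond}{\mathsf{Cond}}
\newcommand*{\CompHaus}{\mathsf{CompHaus}}
\newcommand*{\Profinite}{\mathsf{Profinite}}
\newcommand*{\Stonean}{\mathsf{Stonean}}
\newenvironment{conditions}{\begin{enumerate}[label=\textup{\arabic*)}]}{\end{enumerate}}
\newenvironment{tfae}{\begin{enumerate}[label=\textup{(\roman*)}]}{\end{enumerate}}
\newenvironment{points}{\begin{enumerate}[label=\textup{\alph*)}]}{\end{enumerate}}

\title{Large cardinals and cocomplete toposes containing all compact Hausdorff spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Condensed sets contain all compact Hausdorff spaces but do not form a topos, and the cardinality bound that makes them a topos discards most of these spaces.
We study whether a locally small, cocomplete elementary topos can contain all compact Hausdorff spaces as a full subcategory closed under finite coproducts, size being measured by an inaccessible cardinal~$\Theta$.
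Such a topos exists if $\Theta$ is a limit of strongly compact cardinals and is not Mahlo, and it can then be chosen to contain all compactly generated spaces.
None exists if $\Theta$ is Mahlo and $0^\sharp$ does not exist.
For toposes with enough points we give a necessary and sufficient condition, and show that it yields an inner model with a measurable cardinal.
With no hypothesis on $\Theta$, the whole category of condensed sets has no fully faithful functor to a locally small, cocomplete elementary topos that preserves finite limits and filtered colimits.
\end{abstract}

\maketitle

\section{Introduction}
Condensed mathematics~\cite{condensed} replaces topological spaces by sheaves on compact Hausdorff spaces, so that they can be handled with the tools of topos theory.
The site is large, and each of the usual ways of dealing with this gives something up.
Sheaves on the spaces of cardinality less than a fixed $\kappa$ form a topos $\Cond_\kappa$, but this topos does not recover the topology of arbitrary compact Hausdorff spaces.
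The union $\Cond$ of the categories $\Cond_\kappa$ does, but it is not a topos.
Pyknotic sets~\cite{pyknotic} form a topos only in a universe larger than the one containing the spaces.
The formalized foundations of Asgeirsson, Brasca, Kuhn, Nuccio and Topaz take essentially the last route, see~\cite[\S1 and \S2.5]{source}.

Here we ask whether a compromise is necessary.
We fix one universe, given by an inaccessible cardinal $\Theta$, and by a \emph{topos} we mean an elementary topos which is locally small and cocomplete with respect to it.
An \emph{embedding} is a fully faithful functor preserving finite coproducts.
Does the category $\CompHaus$ of all compact Hausdorff spaces in this universe embed in a topos?
Grothendieck toposes are easily ruled out (Remark~\ref{rmk:grothendieck}).
Once the small generating set is given up, the answer depends on large cardinals.

The paper is organized as follows.
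Conventions are fixed in~\S\ref{sec:preliminaries}.
In~\S\ref{sec:smallness} we prove a pigeonhole principle valid in every topos (Proposition~\ref{prop:pigeonhole}), and we extract from an embedding a left exact functor which is discontinuous at every regular cardinal (Propositions~\ref{prop:generic} and~\ref{prop:points}).
In~\S\ref{sec:cardinals} we construct such a functor from strongly compact cardinals (Proposition~\ref{prop:compact}) and find obstructions to its existence (Propositions~\ref{prop:measurable}, \ref{prop:mahlo} and~\ref{prop:sharp}).
In~\S\ref{sec:gluing} we go back from the functor to a topos.
In~\S\ref{sec:condensed} we combine these results into three theorems (Theorems~\ref{thm:equivalence}, \ref{thm:cardinals} and~\ref{thm:condensed}), which read as follows.
As in~\cite{source}, $\Stonean\subseteq\Profinite\subseteq\CompHaus$ denote the full subcategories of extremally disconnected and of totally disconnected spaces.

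\begin{theorem_no}
The following are equivalent:
\begin{tfae}
\item $\Stonean$ embeds in a topos with enough points.
\item There is a functor $G\colon\Set\to\Set$ preserving finite limits, such that $G(\lambda)\neq\bigcup_{\alpha<\lambda}G(\alpha)$ for every regular cardinal $\lambda<\Theta$.
\item For every uncountable strong limit cardinal $\kappa<\Theta$, there is a topos $\E$ with enough points, containing $\Cond_\kappa$ as a full subcategory, and a functor $\Top\to\E$ which is fully faithful on all compactly generated spaces, preserves small limits and coproducts, and sends surjections of compact Hausdorff spaces to epimorphisms.
\end{tfae}
\end{theorem_no}

\begin{theorem_no}
These conditions hold if $\Theta$ is a limit of strongly compact cardinals and is not Mahlo.
They imply that $\Theta$ is not Mahlo and that $V_\Theta$ has an inner model with a measurable cardinal.
If $\Theta$ is Mahlo and $0^\sharp$ does not exist, then $\Stonean$ embeds in no topos, with or without enough points.
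\end{theorem_no}

\begin{theorem_no}
No functor from $\Cond$ to a topos which preserves finite limits and filtered colimits reflects isomorphisms.
No embedding of $\Profinite$ in a topos which preserves finite limits sends all Stonean spaces to projective objects.
\end{theorem_no}

In particular, relative to an inaccessible limit of strongly compact cardinals, the existence of an embedding of $\CompHaus$ in a topos is independent of Kelley--Morse set theory (Remark~\ref{rmk:independence}).
The third theorem shows that two features of $\Cond$ must be lost in any case.
We do not claim that $\E$ computes the sheaf cohomology of spaces of cardinality at least $\kappa$, and we do not determine the exact consistency strength of~(i).
The proofs have not been formalized.

The closest earlier constructions are those above and Johnstone's topological topos~\cite{johnstone}, which contains the sequential spaces.
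If no preservation property is required, the problem is classical and large cardinals play the opposite role: when the measurable cardinals are bounded, every concrete category is a full subcategory of the category of graphs~\cite{pultr}.
The relation between left exact endofunctors of $\Set$ and ultrafilters is studied in~\cite{blass,akt}, and Ad\'amek, Koubek and Trnkov\'a~\cite{akt} show that consistently all such functors are small.
Our construction is a variant of Artin gluing~\cite{wraith}, applied to the nonstandard description of continuity~\cite{robinson}, and it uses a pattern of ultrafilters taken from Gitik~\cite{gitik}.
The pigeonhole principle is a form of Hartogs' theorem, and our use of it is close to Hrb\'a\v{c}ek's paradox in nonstandard set theory~\cite{hrbacek}.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Size issues}
We work in ZFC with a fixed strongly inaccessible cardinal $\Theta$.
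A set is \emph{small} if its cardinality is less than $\Theta$, and the objects of $\Set$, $\Top$ and $\CompHaus$ lie in $V_\Theta$.
Regular cardinals are infinite, and an ordinal is the set of its predecessors.
An ultrafilter on a regular cardinal $\lambda$ is \emph{uniform} if it contains $\lambda\setminus\alpha$ for every $\alpha<\lambda$.
An uncountable cardinal $\kappa$ is \emph{strongly compact} if every $\kappa$-complete filter extends to a $\kappa$-complete ultrafilter.
We call $\Theta$ \emph{Mahlo} if each of its closed unbounded subsets contains a regular cardinal.

For a small uncountable strong limit cardinal $\kappa$, let $\CompHaus_\kappa$ consist of the compact Hausdorff spaces of cardinality less than $\kappa$.
Its coherent topology is generated by the finite jointly surjective families (see~\cite[\S\S4--5]{source}), and $\Cond_\kappa$ is the category of sheaves with values in $\Set$.
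The union of these categories along left Kan extension is $\Cond$~\cite[Appendix to Lecture~II]{condensed}.
It contains $\CompHaus$, and its finite limits and filtered colimits are computed objectwise on $\Stonean$.
A space is \emph{compactly generated} if a subset is open as soon as its preimage under every continuous map from a compact Hausdorff space is open.

\subsection{Toposes}
\begin{definition}
A \emph{topos} is an elementary topos with small hom-sets and all small colimits.
A \emph{point} of a topos $\E$ is a functor $\E\to\Set$ preserving finite limits and small colimits.
We say that $\E$ has \emph{enough points} if its points jointly reflect isomorphisms.
\end{definition}

We refer to~\cite{elephant,mlm} for topos theory.
A topos has all small limits, its coproducts are disjoint and stable under pullback, and its filtered colimits commute with finite limits.
The lattice $\Sub(X)=\Hom(X,\Omega)$ is a \emph{small} complete Heyting algebra, and pullback preserves joins, meets and implication.
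The internal logic therefore admits small disjunctions.
Slices of a topos, and categories of sheaves for local operators on it, are toposes.
We write $\Eq(f,g)$ for the equalizer of $f$ and $g$, regarded as a subobject.

\begin{definition}
Let $\C$ be $\Stonean$, $\Profinite$ or $\CompHaus$.
An \emph{embedding} of $\C$ in a topos $\E$ is a fully faithful functor $F\colon\C\to\E$ which preserves finite coproducts.
\end{definition}

\begin{lemma}\label{lem:clopen}
Let $F\colon\C\to\E$ be an embedding.
Then $F(*)\neq0$, and $O\mapsto F(O)$ is an order isomorphism from the clopen subsets of $X$ to the complemented subobjects of $F(X)$, for every $X$ in $\C$.
\end{lemma}
\begin{proof}
By full faithfulness $F(*)\not\cong F(\emptyset)=0$, and $F(O)\le F(O')$ if and only if $O\subseteq O'$.
A decomposition $F(X)=W\sqcup W'$, together with the map $F(X)\to F(*)$, gives a morphism $F(X)\to F(*)\sqcup F(*)=F(\{0,1\})$.
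It equals $F(c)$ for some continuous $c$, and then $W=F(c^{-1}(0))$.
\end{proof}

\subsection{Left exact functors}
A functor is \emph{left exact} if it preserves finite limits.
If $G$ is left exact on $\Set$ and $A\subseteq S$, we regard $G(A)$ as a subobject of $G(S)$.

\begin{definition}
A left exact functor $G\colon\Set\to\Set$ is \emph{discontinuous at} a regular cardinal $\lambda$ if some $g\in G(\lambda)$ belongs to no $G(\alpha)$ with $\alpha<\lambda$.
It is \emph{nowhere continuous} if it is discontinuous at every small regular cardinal.
It is \emph{coherent} if it also preserves finite coproducts.
\end{definition}

For example, an ultrapower $S\mapsto S^I/\U$ is coherent, but it is continuous at every regular $\lambda>|I|$.

If $G$ is left exact, then $G(\{0,1\})$ is a Boolean algebra.
For $\xi\in G(S)$ and $A\subseteq S$, put $\|\xi\in A\|=G(1_A)(\xi)$, where $1_A$ is the characteristic function.
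The map $A\mapsto\|\xi\in A\|$ is a Boolean homomorphism, it satisfies $\|G(f)(\xi)\in B\|=\|\xi\in f^{-1}(B)\|$, and $\|\xi\in A\|=1$ if and only if $\xi\in G(A)$.

\begin{lemma}\label{lem:ultrafilter}
If a left exact functor $G$ is discontinuous at $\lambda$, there is a uniform ultrafilter $\U$ on $\lambda$ such that $|S^\lambda/\U|\le|G(S)|$ for every $S$.
\end{lemma}
\begin{proof}
Let $g$ witness the discontinuity.
The elements $\|g\in\lambda\setminus\alpha\|$ are nonzero and decreasing, so they lie in an ultrafilter $\uf$ of $G(\{0,1\})$.
Let $\U=\{A:\|g\in A\|\in\uf\}$.
If $f,f'\colon\lambda\to S$ satisfy $G(f)(g)=G(f')(g)$, then $g\in G(\Eq(f,f'))$, so $f=f'$ modulo $\U$.
Thus $S^\lambda/\U$ is a quotient of a subset of $G(S)$.
\end{proof}

\begin{remark}\label{rmk:generic}
The same proof applies when $G$ is defined on $\Set$ but takes values in the sets of a generic extension $V[H]$.
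Then $\U\in V[H]$ is an ultrafilter on the algebra of subsets of $\lambda$ that lie in $V$, the set $S^\lambda/\U$ is formed from the functions in $V$, and cardinalities are computed in $V[H]$.
\end{remark}

\begin{lemma}\label{lem:combine}
Let $(G_i)$ be a small family of left exact functors $\Set\to\Set$ such that, for every small regular $\lambda$, some $G_i$ is discontinuous at $\lambda$.
Then there is a nowhere continuous coherent functor.
\end{lemma}
\begin{proof}
Let $G$ be left exact and let $\uf$ be an ultrafilter of $G(\{0,1\})$.
Define $G_\uf(S)$ by identifying $\xi,\eta\in G(S)$ when $\|(\xi,\eta)\in\text{diagonal}\|\in\uf$.
This functor preserves finite products and injections.
For $A\subseteq S$, the class of $\xi$ lies in $G_\uf(A)$ if and only if $\|\xi\in A\|\in\uf$.
Indeed, the condition is clearly necessary; if it holds, then $A\neq\emptyset$, and $\xi$ is identified with $G(r)(\xi)$ for any retraction $r\colon S\to A$.
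It follows that $G_\uf$ preserves equalizers and finite coproducts.
If $G$ is discontinuous at $\lambda$ and $\uf$ is chosen as in Lemma~\ref{lem:ultrafilter}, then $G_\uf$ is discontinuous at $\lambda$.
Replacing the family by that of all $(G_i)_\uf$, we may assume that each $G_i$ is coherent.

Since $G_i(*)=*$, there is a unique natural transformation $\id\to G_i$.
Order the indices linearly.
Inserting these transformations turns the composites $G_{i_1}\circ\dots\circ G_{i_n}$, for $i_1<\dots<i_n$, into a small directed system, whose colimit $T$ is coherent.
An element of $G_i(\lambda)$ witnessing discontinuity lies in every $G_i(\lambda\setminus\alpha)$.
Its image in $T(\lambda)$ lies in every $T(\lambda\setminus\alpha)$, and hence in no $T(\alpha)$.
\end{proof}

\section{Consequences of local smallness}\label{sec:smallness}
In this section $\E$ is a topos.

\subsection{The pigeonhole principle}
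\begin{proposition}\label{prop:pigeonhole}
For every object $Z$ of $\E$ there is a small cardinal $\nu$ such that, for every object $Y$ and every family $(f_\alpha\colon Y\to Z)_{\alpha<\nu}$,
\[
Y=\bigvee_{\alpha\neq\beta}\Eq(f_\alpha,f_\beta).
\]
\end{proposition}
\begin{proof}
Let $R$, $v$ and $z$ be variables of type $\Omega^{Z\times Z}$, $\Omega$ and $Z$.
By recursion on $\alpha<\Theta$, define formulas
\[
\varphi_\alpha(R,v,z)\;\equiv\;\forall z'\,\Bigl(R(z',z)\Rightarrow v\vee\bigvee_{\alpha'<\alpha}\varphi_{\alpha'}(R,v,z')\Bigr).
\]
They define an increasing chain of subobjects of $\Omega^{Z\times Z}\times\Omega\times Z$.
This object has a small set of subobjects, so $\varphi_\gamma$ is equivalent to $\varphi_{\gamma+1}$ for some $\gamma<\Theta$.
Choose a small cardinal $\nu>\gamma+1$.

Given $(f_\alpha)_{\alpha<\nu}$, let $E\le Y$ be the union of the equalizers, and let $R_f\le Y\times Z\times Z$ be the union of the images of $(\id,f_\beta,f_\eta)$ for $\beta<\eta<\nu$.
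Let $w_{\alpha,\xi}\le Y$ be the subobject defined by $\varphi_\alpha(R_f,E,f_\xi)$.
Then
\[
w_{\alpha,\xi}
=\bigwedge_{\beta<\eta<\nu}\Bigl(\Eq(f_\eta,f_\xi)\Rightarrow E\vee\bigvee_{\alpha'<\alpha}w_{\alpha',\beta}\Bigr)
=\bigwedge_{\beta<\xi}\Bigl(E\vee\bigvee_{\alpha'<\alpha}w_{\alpha',\beta}\Bigr),
\]
because $\Eq(f_\eta,f_\xi)\le E$ for $\eta\neq\xi$.
By induction on $\alpha$, we get $w_{\alpha,\xi}=Y$ for $\xi\le\alpha$ and $w_{\alpha,\xi}=E$ for $\xi>\alpha$.
Hence $E=w_{\gamma,\gamma+1}=w_{\gamma+1,\gamma+1}=Y$.
\end{proof}

\subsection{Discontinuous functors}
Let $\mathbf 2\le\Omega$ be the union of \emph{true} and \emph{false}.
If $\chi\colon Z\to\Omega$ classifies $W\le Z$, then $\chi^{-1}(\mathbf 2)=W\vee\neg W$.
Consider the left exact functor
\[
\Gamma\colon\Set\xrightarrow{\ \Delta\ }\E\xrightarrow{\ a\ }\E\xrightarrow{\ \Pi\ }\E_{/\Omega}.
\]
Here $\Delta(S)=\coprod_S1$, the functor $a$ is double negation sheafification, and $\Pi$ is right adjoint to pullback along \emph{true}.
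Thus morphisms $(Z,\chi)\to\Gamma(S)$ correspond to morphisms $W\to a\Delta(S)$.

\begin{proposition}\label{prop:generic}
Suppose that $\Stonean$ embeds in $\E$, and let $\lambda$ be a small regular cardinal.
There are morphisms $\chi\colon Z\to\Omega$ and $g\colon(Z,\chi)\to\Gamma(\lambda)$ such that
\begin{conditions}
\item $\chi$ does not factor through $\mathbf 2$;
\item for every $\alpha<\lambda$, the restriction of $\chi$ to $Z_\alpha=g^{-1}(\Gamma(\alpha))$ factors through $\mathbf 2$.
\end{conditions}
\end{proposition}
\begin{proof}
Let $F$ be the embedding, let $X$ be the Stone--\v{C}ech compactification of the discrete set $\lambda$, and put $Z=F(X)$.
The closure $X_\alpha$ of the subset $\alpha\subseteq\lambda$ is clopen, so the $d_\alpha=F(X_\alpha)$ form an increasing chain of complemented subobjects of $Z$.
Let $\chi$ classify $W=\bigvee_{\alpha<\lambda}d_\alpha$.

Suppose that $W$ is complemented.
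By Lemma~\ref{lem:clopen} it comes from a clopen set containing every $X_\alpha$, so $W=Z$ by density.
A uniform ultrafilter on $\lambda$ gives a morphism $F(*)\to Z$ which factors through every $\neg d_\alpha$, and hence through $\neg W=0$.
This contradicts $F(*)\neq0$ and proves~1).

The subobjects $e_\beta=d_\beta\wedge\neg\bigvee_{\eta<\beta}d_\eta$ are pairwise disjoint; let $D$ be their union.
If $\neg D\wedge d_\eta=0$ for all $\eta<\beta$, then $\neg D\wedge d_\beta\le e_\beta\le D$, so $\neg D\wedge d_\beta=0$.
By induction $\neg D\wedge W=0$, that is, $D$ is dense in $W$ for double negation.
The morphism $D\to\Delta(\lambda)$ with constant value $\beta$ on $e_\beta$ therefore extends to $h\colon W\to a\Delta(\lambda)$.
Let $g$ correspond to $h$.

On $Z_\alpha\wedge W$, the morphism $h$ factors through $a\Delta(\alpha)$.
For $\beta\ge\alpha$, the object $Z_\alpha\wedge e_\beta$ thus maps to $a\Delta(\alpha\cap\{\beta\})=0$, and so it is $0$.
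For $\beta<\alpha$, we have $e_\beta\le d_\alpha$.
Hence $Z_\alpha\wedge W\wedge\neg d_\alpha$ is disjoint from $D$, and so it is $0$.
Since $d_\alpha$ is complemented, $Z_\alpha\le d_\alpha\vee\neg W\le W\vee\neg W$.
\end{proof}

\begin{remark}\label{rmk:grothendieck}
In particular, $\Stonean$ embeds in no topos with a small set of generators.
If $\lambda$ exceeded the number of subobjects of each generator, the pullback of the chain $(d_\alpha)$ to any generator would stabilize, and $W$ would be complemented.
\end{remark}

\begin{proposition}\label{prop:points}
If $\Stonean$ embeds in a topos $\E$ with enough points, then there is a nowhere continuous coherent functor $\Set\to\Set$.
\end{proposition}
\begin{proof}
For each subobject $I\le\Omega$ not contained in $\mathbf 2$, choose a point $q_I$ of $\E$ and an element $u_I\in q_I(I)\setminus q_I(\mathbf 2)$.
Let $G_I(S)$ be the fibre of $q_I(\Gamma(S))\to q_I(\Omega)$ over $u_I$.
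The functors $G_I$ are left exact, and they form a small family because $\Sub(\Omega)$ is small.

Given $\lambda$, take $\chi$ and $g$ from Proposition~\ref{prop:generic}, and let $I$ be the image of $\chi$, which is not contained in $\mathbf 2$.
Since $q_I$ preserves epimorphisms, there is $x\in q_I(Z)$ above $u_I$.
By~2), $x$ lies in no $q_I(Z_\alpha)$.
So $q_I(g)(x)\in G_I(\lambda)$ lies in no $G_I(\alpha)$, and Lemma~\ref{lem:combine} applies.
\end{proof}

\section{Large cardinals}\label{sec:cardinals}

\subsection{Strongly compact cardinals}
By Lemma~\ref{lem:ultrafilter}, a nowhere continuous functor requires uniform ultrafilters on all regular cardinals whose ultrapowers of a fixed set stay bounded in size.
Ultrafilters of increasing completeness achieve this, except just above singular limits of strongly compact cardinals.
There we let the choice of ultrafilter depend on a coordinate at the cofinality, as Gitik does in~\cite{gitik}.

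\begin{proposition}\label{prop:compact}
If $\Theta$ is a limit of strongly compact cardinals and is not Mahlo, there is a nowhere continuous coherent functor $T\colon\Set\to\Set$.
\end{proposition}
\begin{proof}
Fix a closed unbounded subset of $\Theta$ with no regular element.
Choose an unbounded set $K\subseteq\Theta$, consisting of $\omega$ and of strongly compact cardinals, such that this closed set meets the interval between any two elements of $K$.
All limit points of $K$ below $\Theta$ are then singular.

For regular $\lambda<\Theta$, put $\delta_\lambda=\sup\{\kappa\in K:\kappa\le\lambda\}$.
If $\delta_\lambda\in K$, choose a $\delta_\lambda$-complete uniform ultrafilter $\U_\lambda$ on $\lambda$.
Otherwise we call $\lambda$ \emph{dependent}.
In that case $\delta_\lambda$ is singular, and $\theta_\lambda=\cf\delta_\lambda$ is a regular cardinal below $\lambda$.
Choose an increasing sequence $(\kappa_{\lambda,i})_{i<\theta_\lambda}$ in $K$ with supremum $\delta_\lambda$, and for each $i$ a $\kappa_{\lambda,i}$-complete uniform ultrafilter $\U_{\lambda,i}$ on $\lambda$.

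Call a finite set $e$ of small regular cardinals \emph{closed} if $\theta_\lambda\in e$ for every dependent $\lambda\in e$.
Closed sets are stable under finite unions, and every $\lambda$ belongs to one, since $\theta_\lambda<\lambda$.
We define an ultrafilter $\U_e$ on $I_e=\prod_{\lambda\in e}\lambda$ by induction, starting with the ultrafilter on the point $I_\emptyset$.
Let $\lambda=\max e$ and let $e'=e\setminus\{\lambda\}$, which is closed.
For $x\in I_{e'}$, let $\U^x$ be $\U_{\lambda,x(\theta_\lambda)}$ if $\lambda$ is dependent, and $\U_\lambda$ otherwise.
Declare that
\[
A\in\U_e\iff\bigl\{x\in I_{e'}:\{\alpha<\lambda:(x,\alpha)\in A\}\in\U^x\bigr\}\in\U_{e'}.
\]
For closed $d\subseteq e$, the projection $I_e\to I_d$ sends $\U_e$ to $\U_d$.
This follows by induction on $e$: if $\lambda\notin d$, the projection factors through $I_{e'}$, and if $\lambda\in d$, then $\U^x$ depends only on the restriction of $x$ to $d\setminus\{\lambda\}$.
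Taking $d=e\cap(\mu+1)$ shows that the projection to any coordinate $\mu\in e$ sends $\U_e$ to a uniform ultrafilter.

We obtain a directed system of ultrapowers, and we put
\[
T(S)=\varinjlim_e\;S^{I_e}/\U_e.
\]
This functor preserves finite limits and finite coproducts.
The class of the coordinate $I_e\to\lambda$ witnesses discontinuity at $\lambda$.
It remains to show that $T(S)$ is small.

Choose an uncountable $\kappa\in K$ with $|S|<\kappa$, and suppose that $\lambda=\max e\ge\kappa$.
Then $\U^x$ is $\kappa$-complete for $\U_{e'}$-almost all $x$.
If $\lambda$ is not dependent, this holds because $\delta_\lambda\ge\kappa$.
If it is dependent, then $\delta_\lambda>\kappa$, so $\kappa_{\lambda,i}\ge\kappa$ for all large $i<\theta_\lambda$, and $\U_{e'}$ is uniform in the coordinate $\theta_\lambda$.
Consequently, for every $f\colon I_e\to S$ and almost all $x$, the function $f(x,-)$ is constant on a set in $\U^x$.
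So the class of $f$ comes from $S^{I_{e'}}/\U_{e'}$.
Repeating this, every element of $T(S)$ comes from a closed set $e\subseteq\kappa$, and these form a small set.
\end{proof}

\subsection{Inner models}
We use a theorem of Donder~\cite{donder}: if there is no inner model with a measurable cardinal, and $\U$ is an ultrafilter on a set $I$ of singular cardinality all of whose members have cardinality $|I|$, then $\U$ is regular.
All we need to know about regular ultrafilters is that they satisfy $|\omega^I/\U|=2^{|I|}$~\cite[Proposition~4.3.7]{chang}.

\begin{proposition}\label{prop:measurable}
If there is a nowhere continuous left exact functor $G$, then $V_\Theta$ has an inner model with a measurable cardinal.
\end{proposition}
\begin{proof}
Let $\nu=|G(\omega)|^{\aleph_0}$, and choose small regular cardinals $\nu<\lambda_0<\lambda_1<\cdots$.
By Lemma~\ref{lem:ultrafilter} there are uniform ultrafilters $\U_n$ on $\lambda_n$ with $|\omega^{\lambda_n}/\U_n|\le|G(\omega)|$.
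Let $\U$ be their sum along a nonprincipal ultrafilter on $\omega$.
It is an ultrafilter on $I=\coprod_n\lambda_n$, and each of its members has the singular cardinality $\sup_n\lambda_n$.
The set $\omega^I/\U$ is an ultraproduct of the sets $\omega^{\lambda_n}/\U_n$, so it has at most $\nu<|I|$ elements.
Thus $\U$ is not regular, and we apply Donder's theorem in $V_\Theta$.
\end{proof}

\subsection{Mahlo cardinals}
The next lemma uses Todorcevic's walks on ordinals~\cite{todorcevic}.
Its conclusion resembles results of Prikry and Silver on indecomposable ultrafilters~\cite{prikry}.
We follow the conventions of Remark~\ref{rmk:generic}.

\begin{lemma}\label{lem:walks}
Let $\delta$ be an uncountable regular cardinal with a closed unbounded subset $D$ consisting of singular limit ordinals.
Let $Q$ be $V$, or a generic extension in which $\delta$ is regular, and let $\U\in Q$ be a uniform ultrafilter on the subsets of $\delta$ that lie in $V$.
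Then $|\mu^\delta/\U|\ge\delta$ in $Q$ for some $\mu<\delta$.
\end{lemma}
\begin{proof}
We first work in $V$.
For $\gamma\in D$, choose a cofinal set $C_\gamma\subseteq\gamma$ of order type $\cf\gamma$ with $\min C_\gamma>\cf\gamma$.
For all other $0<\gamma<\delta$, let $C_\gamma$ be the nonempty interval $[\sup(D\cap\gamma),\gamma)$.
Write $\alpha^*$ for the least element of $D$ above $\alpha$.
In both cases,
\begin{equation}\label{eq:short}
\min C_\gamma\le\alpha\quad\Longrightarrow\quad C_\gamma\text{ has order type at most }\alpha^*.
\end{equation}
For $\alpha\le\gamma$, the \emph{walk} from $\gamma$ to $\alpha$ is the finite decreasing sequence which starts at $\gamma$, passes from a term $\eta>\alpha$ to $\min(C_\eta\setminus\alpha)$, and ends at $\alpha$.
If $\alpha<\beta\le\gamma$, the terms of this walk that exceed $\beta$ form an initial segment of the walk from $\gamma$ to $\beta$.

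Now work in $Q$, and let $j$ be the elementary embedding into the ultrapower by $\U$, which need not be well-founded.
By \L o\'s's theorem, the sets $C_\gamma$ and the walks make sense for elements of $j(\delta)$, the terms of a walk being indexed by elements of $j(\omega)$.
Suppose that $j(\mu)$ has fewer than $\delta$ elements for every $\mu<\delta$.
Call an element of $j(\delta)$ \emph{low} if it is at most $j(\alpha)$ for some $\alpha<\delta$, and \emph{high} otherwise.
Since $\delta$ is regular, any set of fewer than $\delta$ low elements is bounded by some $j(\alpha)$.
The class $g$ of the identity function is high.

The walk from $g$ to $j(\alpha)$ has fewer than $\delta$ terms, so its low terms are bounded by some $j(\alpha')$.
Its high terms are exactly those exceeding $j(\alpha')$, so by \L o\'s's theorem there is a last one.
Call it $\gamma_\alpha$, and let $n_\alpha\in j(\omega)$ be its index.
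The next term is a low element of $C_{\gamma_\alpha}$ which is at least $j(\alpha)$.

There is an unbounded set of $\alpha<\delta$ on which $n_\alpha$ is constant.
For $\alpha<\beta$, the walks from $g$ to $j(\alpha)$ and to $j(\beta)$ agree up to and including the index $n_\alpha$.
So $\gamma_\alpha$ has a constant value $\gamma$ on this set, and the low elements of $C_\gamma$ are bounded by no $j(\alpha)$.
But $C_\gamma$ has a low element, so by~\eqref{eq:short} it injects into some $j(\alpha^*)$ and has fewer than $\delta$ elements.
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:closure}
If $\Theta$ is Mahlo and $h\colon\Theta\to\Theta$ is any function, there is an uncountable regular $\delta<\Theta$ which is closed under $h$ and has a closed unbounded subset of singular limit ordinals.
\end{lemma}
\begin{proof}
The limit ordinals above $\omega$ that are closed under $h$ form a closed unbounded set $D\subseteq\Theta$.
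Let $\delta$ be its least regular element.
Since $\delta$ is regular, uncountable and closed under $h$, the set $D\cap\delta$ is closed and unbounded in $\delta$.
\end{proof}

\begin{proposition}\label{prop:mahlo}
If $\Theta$ is Mahlo, no left exact functor $G\colon\Set\to\Set$ is nowhere continuous.
\end{proposition}
\begin{proof}
Take $\delta$ from Lemma~\ref{lem:closure} for $h(\mu)=|G(\mu)|$.
If $G$ were discontinuous at $\delta$, the ultrafilter of Lemma~\ref{lem:ultrafilter} would contradict Lemma~\ref{lem:walks} with $Q=V$.
\end{proof}

For a topos without enough points, we use generic points instead.
We need two standard facts~\cite[Chapter~18]{jech}: set forcing does not add $0^\sharp$, and if $0^\sharp$ does not exist, then by Jensen's covering theorem every singular cardinal is singular in $L$.

\begin{proposition}\label{prop:sharp}
If $\Theta$ is Mahlo and $0^\sharp$ does not exist, then $\Stonean$ embeds in no topos.
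\end{proposition}
\begin{proof}
Suppose that it embeds in $\E$.
Take the closed subtopos of $\E_{/\Omega}$ complementary to the subterminal object $\mathbf 2$, and let $\B$ be its double negation subtopos~\cite[A4.5]{elephant}.
The topos $\B$ is Boolean.
The sheafification functor $\ell\colon\E_{/\Omega}\to\B$ is left exact, and it sends $(Z,\chi)$ to $0$ if and only if $\chi$ factors through $\mathbf 2$.

For $\mu<\Theta$, let $h(\mu)$ be the cardinal given by Proposition~\ref{prop:pigeonhole} for the object $\ell\Gamma(\mu)$ of $\B$.
Take $\delta$ from Lemma~\ref{lem:closure}.
Applying $\ell$ to Proposition~\ref{prop:generic}, we get an object $Y\neq0$ of $\B$ and a morphism $g\colon Y\to\ell\Gamma(\delta)$ with $g^{-1}(\ell\Gamma(\alpha))=0$ for all $\alpha<\delta$.
Force with the complete Boolean algebra $\Sub(Y)$, let $H$ be the generic filter, and put
\[
G(S)=\varinjlim_{b\in H}\Hom_\B(b,\ell\Gamma(S)).
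\]
This is a left exact functor from $\Set$ to the sets of $V[H]$, and the class of $g$ witnesses that it is discontinuous at~$\delta$.

We claim that $V[H]$ contains no injection $h(\mu)\to G(\mu)$.
Suppose that $b\neq0$ forces $\dot f$ to be one.
For each $\xi<h(\mu)$, there is a maximal antichain below $b$ each of whose elements $b'$ forces $\dot f(\xi)$ to be the class of a specified morphism $b'\to\ell\Gamma(\mu)$.
Since $b$ is the coproduct of the antichain, these morphisms glue to $f_\xi\colon b\to\ell\Gamma(\mu)$.
The subobject $\Eq(f_\xi,f_\eta)$ forces $\dot f(\xi)=\dot f(\eta)$, so it is $0$ for $\xi\neq\eta$.
Proposition~\ref{prop:pigeonhole} gives $b=0$, which proves the claim.

By Remark~\ref{rmk:generic}, there is a uniform ultrafilter $\U$ such that, in $V[H]$,
\[
|\mu|\le|\mu^\delta/\U|\le|G(\mu)|<|h(\mu)|\qquad\text{for all }\mu<\delta.
\]
As $h(\mu)<\delta$, the ordinal $\delta$ remains a cardinal in $V[H]$.
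It is regular in $L$, hence regular in $V[H]$ by the two facts above.
The displayed inequalities now contradict Lemma~\ref{lem:walks}.
\end{proof}

\section{The glued topos}\label{sec:gluing}
In this section we fix a nowhere continuous coherent functor $T\colon\Set\to\Set$ and a small uncountable strong limit cardinal $\kappa$.
We apply $T$ to a space by forgetting the topology.

\subsection{Convergence}
\begin{definition}
Let $X$ be a topological space.
An element $\xi\in T(X)$ \emph{converges} to $x\in X$ if $\xi\in T(O)$ for every open neighbourhood $O$ of $x$.
A subset $O\subseteq X$ is \emph{$T$-open} if $T(O)$ contains every $\xi$ converging to a point of~$O$.
\end{definition}

Continuous maps preserve convergence, so continuous preimages of $T$-open sets are $T$-open.
The subsets $A$ with $\xi\in T(A)$ form an ultrafilter.
Hence, if $X$ is compact Hausdorff, every $\xi$ converges to a unique point $\lim\xi$.

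\begin{lemma}\label{lem:open}
In a compactly generated space $X$, every $T$-open set $O$ is open.
\end{lemma}
\begin{proof}
We may assume that $X$ is compact Hausdorff, and it suffices to show that $A=X\setminus O$ is compact.
If not, take an open cover of $A$ with no finite subcover, of least possible cardinality, and index it by that cardinal.
No proper initial segment covers $A$.
Taking unions of a cofinal family of initial segments, we get a regular cardinal $\lambda$ and an increasing chain $(O_\alpha)_{\alpha<\lambda}$ of open subsets of $X$ which covers $A$, although no $O_\alpha$ contains $A$.

Choose $s\colon\lambda\to A$ with $s(\alpha)\notin O_\alpha$, let $g\in T(\lambda)$ witness discontinuity, and put $\xi=T(s)(g)\in T(A)$.
Since $O$ is $T$-open and $\xi\notin T(O)$, we have $\lim\xi\in A$.
Thus $\lim\xi\in O_\alpha$ for some $\alpha$, and $\xi\in T(O_\alpha)$.
It follows that $g\in T(s^{-1}(O_\alpha))\subseteq T(\alpha)$, a contradiction.
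\end{proof}

\subsection{The construction}
The restriction of $T$ to $\CompHaus_\kappa$ is left exact and sends covering families to jointly surjective families.
Its left Kan extension is therefore a point $p\colon\Cond_\kappa\to\Set$, with $p(S)=T(S)$ for $S$ in $\CompHaus_\kappa$, and $p$ has a right adjoint $p_*$~\cite[Chapter~VII]{mlm}.
Define another left exact functor by
\[
\Phi\colon\Cond_\kappa\longrightarrow\Set,\qquad\Phi(A)=T(A(*))\times A(*).
\]
The maps $T(S)\to T(S)\times S$ given by $\xi\mapsto(\xi,\lim\xi)$ extend to a natural transformation $c\colon p\to\Phi$.

\begin{definition}\label{def:glued}
An object $\A$ of the category $\E$ consists of an object $A$ of $\Cond_\kappa$, a small set $\tilde A$, and a factorization
\[
p(A)\longrightarrow\tilde A\longrightarrow\Phi(A)
\]
of $c_A$.
A morphism is a pair of morphisms $A\to B$ and $\tilde A\to\tilde B$ commuting with both maps.
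An element of $\tilde A$ with image $(\xi,x)\in\Phi(A)$ is called an \emph{edge from $\xi$ to $x$}.
\end{definition}

\begin{proposition}\label{prop:topos}
The category $\E$ is a topos with enough points.
\end{proposition}
\begin{proof}
The hom-sets are small.
Finite limits are computed componentwise because $p$ and $\Phi$ are left exact, and small colimits are computed componentwise because $p$ preserves them.
So the functor $U\colon\E\to\Cond_\kappa\times\Set$ sending $\A$ to $(A,\tilde A)$ preserves both, and it reflects isomorphisms.

Given $(B,Y)$ in $\Cond_\kappa\times\Set$, put $B'=B\times p_*Y$, and let $R(B,Y)$ be the object
\[
p(B')\longrightarrow Y\times\Phi(B')\longrightarrow\Phi(B').
\]
The first map is given by the counit $pp_*Y\to Y$ and by $c_{B'}$, and the second is the projection.
A morphism $\A\to R(B,Y)$ amounts to morphisms $A\to B$, $A\to p_*Y$ and $\tilde A\to Y$, such that the second is the transpose of $p(A)\to\tilde A\to Y$.
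Thus $R$ is right adjoint to $U$.
By Beck's theorem, $\E$ is the category of coalgebras for the left exact comonad $UR$, so it is an elementary topos~\cite[\S V.8]{mlm}.

Finally, $\Cond_\kappa$ has enough points by Deligne's theorem~\cite[\S IX.11]{mlm}.
Composing the points of $\Cond_\kappa\times\Set$ with $U$ gives enough points of $\E$.
\end{proof}

\begin{proposition}\label{prop:iota}
The functor $\iota\colon\Cond_\kappa\to\E$ defined by taking $\tilde A=p(A)$ is fully faithful and preserves finite limits and small colimits.
The category of abelian group objects of $\E$ has enough injectives, and $\Ext^i_\E(\iota A,\iota B)=\Ext^i_{\Cond_\kappa}(A,B)$ for all abelian group objects $A,B$ of $\Cond_\kappa$.
\end{proposition}
\begin{proof}
The functor $\iota$ is left adjoint to the projection $\pi\colon\A\mapsto A$, and $\pi\iota=\id$, so $\iota$ is fully faithful.
Both $\iota$ and $\pi$ preserve finite limits and small colimits.
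On abelian group objects $U$ is exact and faithful, so $R$ preserves injectives and the unit $\id\to RU$ is a monomorphism.
This gives enough injectives.
The functor $\pi$ is exact, and it preserves injectives because $\iota$ is exact.
It therefore sends an injective resolution of $\iota B$ to one of $B$, and the last assertion follows by adjunction.
\end{proof}

\subsection{Topological spaces}
For a space $X$, let $X_\kappa$ be the presheaf of continuous maps to $X$ on $\CompHaus_\kappa$.
It is a sheaf, since surjections of compact Hausdorff spaces are quotient maps.
Let $\tilde X\subseteq T(X)\times X$ be the convergence relation.
Continuous maps preserve convergence, so $c_{X_\kappa}$ factors through $\tilde X$.
This defines a functor
\[
F\colon\Top\longrightarrow\E,\qquad F(X)=(X_\kappa,\tilde X).
\]
If $X$ is compact Hausdorff, then $\tilde X\cong T(X)$; in particular $F$ agrees with $\iota$ on $\CompHaus_\kappa$.

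In the other direction, let $|\A|$ be the set $A(*)$, in which a subset $O$ is open if $\xi\in T(O)$ whenever there is an edge from $\xi$ to a point of $O$.
This is a topology because $T$ preserves finite intersections.

\begin{proposition}\label{prop:adjoint}
The functor $|-|$ is left adjoint to $F$.
If $X$ is compactly generated, then $\Hom(X,Y)\to\Hom(F(X),F(Y))$ is a bijection for every space $Y$.
\end{proposition}
\begin{proof}
Since $\tilde Y$ is a subset of $\Phi(Y_\kappa)$, a morphism $\A\to F(Y)$ is a morphism $A\to Y_\kappa$ which sends edges to convergent pairs.
It is determined by the underlying map $f\colon A(*)\to Y$, and the condition on edges says exactly that $f$ is continuous on $|\A|$.

Conversely, let $f\colon|\A|\to Y$ be continuous.
An element of $A(S)$ induces a map of sets $s\colon S\to A(*)$.
For $\xi\in T(S)=p(S)$, the image of $\xi$ under $p(S)\to p(A)\to\tilde A$ is an edge from $T(s)(\xi)$ to $s(\lim\xi)$.
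So the preimage under $s$ of an open subset of $|\A|$ is $T$-open, and hence open by Lemma~\ref{lem:open}.
Thus $f\circ s$ is continuous, and $f$ defines a morphism $A\to Y_\kappa$.

The open sets of $|F(X)|$ are the $T$-open subsets of $X$.
If $X$ is compactly generated, Lemma~\ref{lem:open} gives $|F(X)|=X$, and the second assertion follows.
\end{proof}

\begin{proposition}\label{prop:preserves}
The functor $F$ preserves small limits and small coproducts, and it sends surjections of compact Hausdorff spaces to epimorphisms.
\end{proposition}
\begin{proof}
It preserves limits because it is a right adjoint.
Let $X=\coprod_iX_i$.
A map from a compact space meets finitely many summands, so $X_\kappa=\coprod_i(X_i)_\kappa$.
An element converging to a point of the open set $X_i$ lies in $T(X_i)$, so $\tilde X=\coprod_i\tilde X_i$.

Let $X\to Y$ be a surjection in $\CompHaus$.
It splits as a map of sets, so $T(X)\to T(Y)$ is surjective.
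Given $S\to Y$ with $|S|<\kappa$, let $S'$ be the Stone--\v{C}ech compactification of the underlying set of $S$.
Then $|S'|<\kappa$, the map $S'\to S$ is surjective, and $S'\to Y$ lifts to $X$.
So $X_\kappa\to Y_\kappa$ is an epimorphism as well.
\end{proof}

\begin{proposition}\label{prop:exponential}
Let $X$ be compact Hausdorff, let $Y$ be any space, and give $C(X,Y)$ the compact-open topology.
Then $F(C(X,Y))\cong F(Y)^{F(X)}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:adjoint} and the exponential law in $\Top$, it suffices to show that the continuous bijection $|\A\times F(X)|\to|\A|\times X$ is open for every $\A$.
Let $O$ be open in the source, and let $(a,x)\in O$.
The element $a$ defines a morphism $1=\iota(*)\to\A$, hence a continuous map $X=|F(X)|\to|\A\times F(X)|$.
So there is a compact neighbourhood $K$ of $x$ with $\{a\}\times K\subseteq O$.
It remains to show that $N=\{b\in A(*):\{b\}\times K\subseteq O\}$ is open in $|\A|$.

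Suppose that there is an edge from $\xi$ to some $b\in N$, with $\xi\notin T(N)$.
Choose $k\colon A(*)\to K$ such that $(b',k(b'))\notin O$ for all $b'\notin N$.
The element $T(k)(\xi)$ converges to some $y\in K$.
So $\A\times F(X)$ has an edge from $T(\id,k)(\xi)$ to $(b,y)\in O$, and therefore $T(\id,k)(\xi)\in T(O)$.
As $(\id,k)^{-1}(O)\subseteq N$, this gives $\xi\in T(N)$, a contradiction.
\end{proof}

\section{Condensed mathematics}\label{sec:condensed}
We now assemble the main theorems.
Recall that toposes are locally small and cocomplete, and that embeddings preserve finite coproducts.

\begin{theorem}\label{thm:equivalence}
The following are equivalent:
\begin{tfae}
\item $\Stonean$ embeds in a topos with enough points.
\item There is a nowhere continuous left exact functor $\Set\to\Set$.
\item For every small uncountable strong limit cardinal $\kappa$, there are a topos $\E$ with enough points and functors $F\colon\Top\to\E$ and $\iota\colon\Cond_\kappa\to\E$, agreeing on $\CompHaus_\kappa$, such that:
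\begin{conditions}
\item $F$ is fully faithful on compactly generated spaces;
\item $F$ preserves small limits and small coproducts, and sends surjections of compact Hausdorff spaces to epimorphisms;
\item $F(C(X,Y))\cong F(Y)^{F(X)}$ whenever $X$ is compact Hausdorff;
\item $\iota$ is fully faithful and preserves finite limits, small colimits and $\Ext$ groups.
\end{conditions}
\end{tfae}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:points} shows that (i) implies (ii).
If (ii) holds, Lemma~\ref{lem:combine} provides the functor $T$ of~\S\ref{sec:gluing}, and Propositions~\ref{prop:topos}--\ref{prop:exponential} give (iii).
Restricting $F$ to $\Stonean$ gives (i).
\end{proof}

\begin{remark}
It follows that $\Stonean$ can be replaced in (i) by $\Profinite$ or by $\CompHaus$.
\end{remark}

\begin{theorem}\label{thm:cardinals}
\leavevmode
\begin{points}
\item If $\Theta$ is a limit of strongly compact cardinals and is not Mahlo, the conditions of Theorem~\ref{thm:equivalence} hold.
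\item If they hold, then $\Theta$ is not Mahlo and $V_\Theta$ has an inner model with a measurable cardinal.
\item If $\Theta$ is Mahlo and $0^\sharp$ does not exist, then none of $\Stonean$, $\Profinite$ and $\CompHaus$ embeds in a topos.
\end{points}
\end{theorem}
\begin{proof}
Point a) is Proposition~\ref{prop:compact}, and point b) combines Propositions~\ref{prop:mahlo} and~\ref{prop:measurable}.
Point c) follows from Proposition~\ref{prop:sharp}, since an embedding restricts to an embedding of $\Stonean$.
\end{proof}

\begin{remark}\label{rmk:independence}
Suppose that there is an inaccessible limit of strongly compact cardinals.
The least one is not Mahlo, because the limits of strongly compact cardinals below it form a closed unbounded set with no regular element.
So a) applies to it.
On the other hand, a strongly compact cardinal is Mahlo in $L$, and c) applies to it there.
In both cases $(V_\Theta,V_{\Theta+1})$ is a model of Kelley--Morse set theory, and in the first case the category of Definition~\ref{def:glued} is one of its classes.
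Hence that theory does not decide whether the category of all compact Hausdorff spaces embeds in a topos.
\end{remark}

Our last result needs no hypothesis on $\Theta$.
It shows that $\Cond_\kappa$ cannot be replaced by $\Cond$ in Theorem~\ref{thm:equivalence}, and that the projectivity of Stonean spaces cannot be retained.

\begin{theorem}\label{thm:condensed}
Let $\E$ be a topos.
\begin{points}
\item A functor $F\colon\Cond\to\E$ preserving finite limits and small filtered colimits does not reflect isomorphisms. In particular, it is not fully faithful.
\item If $F\colon\Profinite\to\E$ is a left exact embedding, then $F(S)$ fails to be projective for some Stonean space~$S$.
\end{points}
\end{theorem}
\begin{proof}
Let $C$ be the Cantor set, and let $\nu$ be the cardinal given by Proposition~\ref{prop:pigeonhole} for $F(C)$.
Choose a surjection $S\to C^\nu$ with $S$ Stonean.
For $\alpha\neq\beta$, let $S_{\alpha\beta}\subseteq S$ be the closed set on which the coordinates $\alpha$ and $\beta$ agree.
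Since $C$ is infinite, no finite union of these sets is all of $S$.
In both cases, however, $F$ preserves equalizers, so
\begin{equation}\label{eq:cover}
F(S)=\bigvee_{\alpha\neq\beta}F(S_{\alpha\beta}).
\end{equation}

For a), let $A$ be the filtered colimit in $\Cond$ of the finite unions of the $S_{\alpha\beta}$.
The identity of $S$ does not lie in $A(S)$, so $A\to S$ is not an isomorphism.
But $F(A)$ is a directed union of subobjects of $F(S)$, and it is all of $F(S)$ by~\eqref{eq:cover}.

For b), suppose that $F(S)$ is projective.
The epimorphism $\coprod F(S_{\alpha\beta})\to F(S)$ then splits, so $F(S)$ is a coproduct of subobjects $Y_{\alpha\beta}\le F(S_{\alpha\beta})$.
By Lemma~\ref{lem:clopen} and full faithfulness, $Y_{\alpha\beta}=F(O_{\alpha\beta})$ for clopen subsets $O_{\alpha\beta}$ of $S$ contained in $S_{\alpha\beta}$.
These cover $S$, since a point outside all of them would give a morphism $F(*)\to F(S)$ missing every $Y_{\alpha\beta}$, whereas $F(*)\neq0$.
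By compactness, finitely many $S_{\alpha\beta}$ cover $S$, a contradiction.
\end{proof}

\end{document}
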